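# Unobserved Common Noise and Persistent Continua of Equilibria in Linear-Quadratic Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linear-quadratic mean-field game of Li, Nie, Wang and Yan, in which agents control their exposure to a common noise that none of them observes. The coefficients are constant, and each cost is strictly convex in the agent's own control. We ask whether a failure of existence or uniqueness can always be removed by a small change of the data, and show that it cannot. For every $d\ge1$, there is an open set of games with $d$-dimensional state and control whose equilibria form an affine space of dimension $d$. There is also an open set of scalar games without equilibria. Both statements extend to exact Nash equilibria in decentralized strategies for all large populations. The cause is a matrix that becomes singular at interior times. Under a nondegeneracy condition, each such time contributes $\pm1$ to the index of the consistency condition. Finally, for every $\gamma\in(0,1)$, we give a scalar game in which the mean-square error between $N$-agent and mean-field equilibria has sharp order $N^{-\gamma}$.

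**Keywords:** Common noise, incomplete information, mean-field game, non-uniqueness, Riccati equation, convergence rate

## 1 Introduction

Mean-field games (MFGs), due to Lasry and Lions [13] and to Huang, Malhamé and Caines [10], replace a large game by one control problem and a consistency condition. For linear-quadratic (LQ) MFGs with partial information, see [9, 15]. Li, Nie, Wang and Yan [14] consider agents who see only their individual noises, while the state, the control and the state-average enter both the individual and the common diffusion. They study well-posedness under smallness or structural conditions. We ask what happens without such conditions: *is every such game a limit of games with exactly one equilibrium?*

Earlier work on LQ games suggests a positive answer. With additive noise, the consistency condition is a regular two-point boundary value problem [4]. Huang and Zhou [12] show that it is uniquely solvable unless a determinant vanishes, and they obtain non-uniqueness by tuning the horizon and the initial mean. Exact decentralized equilibria of finite populations are studied in [18, 21]; in the tracking game of [21], unique solvability fails only along a sequence of eigenvalues.

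Nonlinear games can have several equilibria [1], even on open sets of data [5], and the limit $N\to\infty$ may select among them [7, 8]. For games with controlled common noise, Bayraktar and Horikawa [3] obtain the mean-square rate $O(1/N)$ under monotonicity assumptions.

Our results, all for constant coefficients, are as follows.

- Firstly, we reduce the consistency condition of [14] to an equivalent differential-algebraic system (Theorem 2.1). This requires a correction to the feedback law in [14] (Remark 2.1).
- Secondly, the leading matrix of this system can be singular at interior times. Under a nondegeneracy condition, we compute the Fredholm index from one residue at each such time (Theorem 2.2).
- Thirdly, under the same condition, the index also governs the exact decentralized equilibria of all large finite games (Theorem 3.1). This yields open sets of games with continua of equilibria, or with none (Theorem 4.2). In the continua that we construct, every mean-field equilibrium is a limit of exact equilibria.
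- Finally, in an explicit scalar family, we find the sharp convergence rate. It can be an arbitrarily small power of $1/N$ (Theorem 4.3).

Several tools are borrowed. Separating means from fluctuations is standard in mean-field LQ control [19]. Treating $1/N$ as a parameter in rescaled equations follows [11, 12]. Integral equations with a vanishing leading coefficient are classical [2], and their reduction to averaging operators appears in [16, 17]. What appears to be new is that such singularities arise in convex, finite-dimensional, constant-coefficient games and persist in finite populations.

Section 2 treats the limiting game, Section 3 the finite game, and Section 4 the examples.

## 2 Incomplete Information LQ MFGs

Fix $T>0$ and independent scalar Brownian motions $W_0,W_1,\dots$, with augmented filtrations $\mathcal F^{W_i}$. We write $L^2=L^2(0,T;\mathbb R^k)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and $H^1$ for the corresponding Sobolev space. A superscript $(N)$ denotes an average over the $N$ agents.

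Agent $i$ chooses $u_i\in\mathcal U_i:=L^2_{\mathcal F^{W_i}}(0,T;\mathbb R^k)$. Its state starts at $x\in\mathbb R^n$ and satisfies

$$
\begin{aligned}
dx_i={}&(Ax_i+Bu_i+\alpha x^{(N)}+b)\,dt+(Cx_i+Du_i+\beta x^{(N)}+\sigma)\,dW_i\\
&+(C_0x_i+D_0u_i+\beta_0x^{(N)}+\sigma_0)\,dW_0 .
\end{aligned}\tag{1}
$$

Its cost is

$$
\mathcal J_i=\tfrac12\mathbb E\Big\{\int_0^T\big[\langle Q(x_i-x^{(N)}),x_i-x^{(N)}\rangle+\langle Ru_i,u_i\rangle\big]dt+\langle Gx_i(T),x_i(T)\rangle\Big\}.\tag{2}
$$

All coefficients are constant, and $Q,R,G$ are symmetric. Together with $x$, they form the *data* $\theta$, a point of a Euclidean space. We assume:

**(A1)** $Q\ge0$, $G\ge0$ and $R>0$.

**Problem (I).** Find the set $\mathcal E_N$ of profiles in $\mathcal U_1\times\dots\times\mathcal U_N$ such that each $u_i$ minimizes $\mathcal J_i(\cdot,u_{-i})$ over $\mathcal U_i$.

Here deviations are also decentralized. We do not treat the centralized version in [14], where agents see all individual noises.

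For the limiting game, put $W=W_1$ and $\mathcal U=\mathcal U_1$. Given a square-integrable $\mathcal F^{W_0}$-adapted process $m$, define the state $z$ and the cost $J(u;m)$ by replacing $x^{(N)}$ with $m$ in (1) and (2), for $i=1$.

**Problem (II).** Find the set $\mathcal E_\infty$ of controls $u$ that minimize $J(\cdot;m)$ over $\mathcal U$ for some $m$ with $m(t)=\mathbb E[z(t)|\mathcal F_t^{W_0}]$, where $z$ is the state under $u$.

The maximum principle turns this problem into the consistency condition system (15) of [14].

### 2.1 Feedback decentralized strategies

Set $\bar A=A+\alpha$, $\bar C=C+\beta$ and $\bar C_0=C_0+\beta_0$. Let $\Lambda,K,P$ solve

$$
\begin{aligned}
&\dot\Lambda+\Lambda A+A^\top\Lambda+C^\top\Lambda C+C_0^\top\Lambda C_0+Q=0,\\
&\dot K+K\bar A+A^\top K+C^\top\Lambda\bar C+C_0^\top K\bar C_0=0,\\
&\dot P+PA+A^\top P+C^\top PC+C_0^\top\Lambda C_0+Q=F^\top\Sigma F,
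\end{aligned}\tag{3}
$$

with $\Lambda(T)=K(T)=P(T)=G$, where

$$
\Sigma=R+D^\top PD+D_0^\top\Lambda D_0,\qquad F=\Sigma^{-1}(B^\top P+D^\top PC+D_0^\top\Lambda C_0).
$$

We use two facts from [20, Chapter 6, Lemma 7.3 and Theorem 7.2]. A Lyapunov equation with nonnegative source and terminal value has a nonnegative solution. A stochastic LQ Riccati equation has a unique nonnegative solution on $[0,T]$ if the running and terminal costs are nonnegative and the control weight is uniformly positive.

The first two equations in (3) are linear, and $\Lambda\ge0$. The third is the Riccati equation of $(A,B,C,D)$ with running cost

$$\langle Qz,z\rangle+\langle Ru,u\rangle+|\Lambda^{1/2}(C_0z+D_0u)|^2 .$$

Thus (3) has a unique solution under (A1), and it is analytic in $t$. The matrix $K$ need not be symmetric or nonnegative.

For $v\in L^2$, define $\mu,\psi,g$ successively by

$$
\begin{aligned}
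&\dot\mu=\bar A\mu+Bv+b, &&\mu(0)=x,\\
&\dot\psi=-A^\top\psi-C^\top P\xi-C_0^\top K\xi_0, &&\psi(T)=G\mu(T),\\
&g=Rv+B^\top\psi+D^\top P\xi+D_0^\top K\xi_0,
\end{aligned}\tag{4}
$$

where $\xi=\bar C\mu+Dv+\sigma$ and $\xi_0=\bar C_0\mu+D_0v+\sigma_0$. For a process $y$, write $\tilde y(t)=\mathbb E[y(t)|\mathcal F_t^W]-\mathbb Ey(t)$.

**Theorem 2.1.** *Let (A1) hold. Then $u\in\mathcal E_\infty$ if and only if $u=v-F\tilde z$ for some $v\in L^2$ with $g=0$. The map $u\mapsto v=\mathbb Eu$ is an affine bijection from $\mathcal E_\infty$ onto $\{v\in L^2:g=0\}$.*

**Proof.** Take any $u\in\mathcal U$ and put $v=\mathbb Eu$. The only $m$ consistent with $u$ solves

$$
dm=(\bar Am+Bv+b)\,dt+(\bar C_0m+D_0v+\sigma_0)\,dW_0,\qquad m(0)=x.\tag{5}
$$

Write $z=\mu+\tilde z+z^0+z^\perp$, with $z^0=m-\mu$. The last three terms start at zero and satisfy

$$
\begin{aligned}
d\tilde z&=(A\tilde z+B\tilde u)\,dt+(C\tilde z+D\tilde u+\xi)\,dW,\\
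dz^0&=\bar Az^0dt+(\bar C_0z^0+\xi_0)\,dW_0,\\
dz^\perp&=Az^\perp dt+(Cz^\perp+\bar Cz^0)\,dW+(C_0z^\perp+C_0\tilde z+D_0\tilde u)\,dW_0 .
\end{aligned}
$$

Put $p=\psi+P\tilde z+Kz^0+\Lambda z^\perp$ and $e=\tilde u+F\tilde z$. Then $p(T)=Gz(T)$, and the diffusion coefficients of $p$ are

$$
\begin{aligned}
q&=P(C\tilde z+D\tilde u+\xi)+\Lambda(Cz^\perp+\bar Cz^0),\\
q_0&=K(\bar C_0z^0+\xi_0)+\Lambda(C_0z^\perp+C_0\tilde z+D_0\tilde u).
\end{aligned}
$$

By (3) and (4), its drift is

$$-A^\top p-C^\top q-C_0^\top q_0-Q(z-m)+F^\top\Sigma e .$$

Both $z^0$ and $z^\perp$ have zero conditional mean given $\mathcal F_t^W$, so

$$\mathbb E[Ru+B^\top p+D^\top q+D_0^\top q_0\,|\,\mathcal F_t^W]=g+\Sigma e .$$

Let $y$ be the variation of $z$ in a direction $w\in\mathcal U$, with $m$ frozen. Itô's formula for $\langle p,y\rangle$ gives

$$
J'(u;m)w=(g,\mathbb Ew)+\mathbb E\int_0^T\langle\Sigma e,\tilde w+F\tilde y\rangle\,dt.\tag{6}
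$$

By solving a linear SDE for $\tilde y$, we can prescribe $\mathbb Ew$ and the centered process $\tilde w+F\tilde y$ independently. Thus (6) vanishes for all $w$ exactly when $g=0$ and $e=0$. By convexity, this is equivalent to optimality. Given $v$, the relation $e=0$ determines $\tilde z$ and $u$, affinely in $v$. ∎

**Remark 2.1.** The Riccati equation (28) of [14] has $P$ where our third equation has $\Lambda$. The resulting feedback in [14, Theorem 3.1] is not optimal in general.

For example, take $n=k=1$, $B=D_0=R=G=\sigma=1$, and all other data zero. Then $F=P/2$ and $\dot P=P^2/2$, so $\dot F(T)=1/4$. The gain in [14] is $\widehat P/(1+\widehat P)$, where $\widehat P'=\widehat P^2/(1+\widehat P)$, and its derivative at $T$ is $1/8$. Since $\tilde z$ has positive variance, that feedback gives $e\ne0$. The discrepancy arises because [14] reads $q_0$ from an ansatz whose drift is matched only after conditioning.

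### 2.2 The index of the consistency condition

Call an operator on $L^2$ *regular* if it has the form

$$v\mapsto a(t)v(t)+\int_0^tk_-(t,s)v(s)\,ds+\int_t^Tk_+(t,s)v(s)\,ds,$$

with $a$ smooth on $[0,T]$ and $k_\pm$ smooth on $[0,T]^2$. We call $a$ its *multiplier*. Sums, products and adjoints of regular operators are regular, and the integral part is bounded from $L^2$ to $H^1$.

By (4), $g=\Theta v+\mathcal Kv+f$, where $f$ is smooth, $\mathcal K$ is regular with multiplier zero, and

$$\Theta=R+D^\top PD+D_0^\top KD_0 .$$

Unlike $\Sigma$, the matrix $\Theta$ can be singular. Define also

$$M=B^\top(C^\top PD+C_0^\top KD_0)-(D^\top P\bar C+D_0^\top K\bar C_0)B .$$

**(A2)** The zeros $t_1,\dots,t_\ell$ of $\det\Theta$ in $[0,T]$, if any, are simple and interior, and

$$\lambda_j:=\operatorname*{Res}_{t=t_j}\operatorname{tr}\big(\Theta(t)^{-1}M(t)\big)\ne\tfrac12 .$$

**Theorem 2.2.** *Let (A1)–(A2) hold. The equation $g=0$ is equivalent to an equation $\mathcal Tv=h$, where $\mathcal T:L^2\to L^2\times\mathbb R^\ell$ is Fredholm of index*

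$$\nu=\sum_{j=1}^\ell\operatorname{sgn}\big(\lambda_j-\tfrac12\big).$$

*Hence $\mathcal E_\infty$ is empty or is an affine space of finite dimension at least $\nu$. If $\nu>0$, no choice of $x,b,\sigma,\sigma_0$ gives a unique equilibrium.*

**Proof.** Write

$$\Theta(t)^{-1}=Z_0(t)+\sum_j\frac{Z_j}{t-t_j},$$

with $Z_0$ smooth. At a simple zero of the determinant, the adjugate has rank one, and hence so does $Z_j$. Choose vectors $c_j$ with $c_j^\top Z_j\neq0$. For $\zeta\in H^1$, put

$$
\mathcal R\zeta=\Big(Z_0\zeta+\sum_jZ_j\frac{\zeta(t)-\zeta(t_j)}{t-t_j},\ \big(c_j^\top Z_j\zeta(t_j)\big)_j\Big).\tag{7}
$$

By Hardy's inequality, $\mathcal R$ is bounded from $H^1$ to $L^2\times\mathbb R^\ell$. Its first component differs from $\Theta^{-1}\zeta$ by $\sum_jZ_j\zeta(t_j)/(t-t_j)$. This sum belongs to $L^2$ only if it is zero, that is, only if the second component vanishes. Therefore $g=0$ is equivalent to

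$$\mathcal Tv:=(v,0)+\mathcal R\mathcal Kv=-\mathcal Rf=:h .$$

Differentiating in (4) shows that $(\mathcal Kv)'+Mv$ is a compact operator of $v$. So the first component of $\mathcal T$ equals, modulo compact operators,

$$v(t)-\sum_j\frac{Z_j}{t-t_j}\int_{t_j}^tM(s)v(s)\,ds .$$

This proves the theorem if $\ell=0$. Otherwise, cut $[0,T]$ at the $t_j$ and at the midpoints between them. Each of the resulting $2\ell$ intervals has exactly one $t_j$ as an endpoint. In the $j$-th term, replace $M(s)$ by $M(t_j)$, and restrict $t$ to the two intervals adjacent to $t_j$. Both changes have bounded kernels, so they are compact.

After rescaling the intervals, we obtain the direct sum of two copies of each operator

$$I-Z_jM(t_j)\mathcal H\quad\text{on }L^2(0,1;\mathbb R^k),\qquad (\mathcal Hv)(t)=\frac1t\int_0^tv(s)\,ds .$$

The matrix $Z_jM(t_j)$ has rank at most one and trace $\lambda_j$. In a suitable basis, this operator is therefore triangular with diagonal $I-\lambda_j\mathcal H,I,\dots,I$.

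Brown, Halmos and Shields [6] proved that $S=I-\mathcal H^*$ is a unilateral shift of multiplicity one on $L^2(0,1)$. We have

$$I-\lambda\mathcal H=(1-\lambda)I+\lambda S^*=S^*\big(\lambda I+(1-\lambda)S\big).$$

If $\lambda<1/2$, then $|\lambda|<|1-\lambda|$, and the middle expression is invertible. If $\lambda>1/2$, the last factor is invertible, and the index is $1$. Accounting for the $\ell$ scalar components of $\mathcal T$ gives

$$\operatorname{ind}\mathcal T=2\,\#\{j:\lambda_j>1/2\}-\ell=\nu .\qquad∎$$

In the structured case of [14, Theorem 3.3], no additional matrix inequality is needed for well-posedness of the game.

**Corollary 2.1.** *If (A1) holds, $\alpha=\delta I$ and $\beta=\beta_0=0$, then $\mathcal E_\infty$ has exactly one element.*

**Proof.** Here $K$ solves a Lyapunov equation, so $K\ge0$, $\Theta>0$ and $\nu=0$. An element of $\ker\mathcal T$ solves (4) with $g,x,b,\sigma,\sigma_0$ all zero. Then

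$$\frac d{dt}\big(e^{-\delta t}\langle\psi,\mu\rangle\big)=-e^{-\delta t}\big(\langle Rv,v\rangle+\langle P\xi,\xi\rangle+\langle K\xi_0,\xi_0\rangle\big).$$

Integration and $G\ge0$ give $v=0$. Hence $\mathcal T$ is invertible. ∎

## 3 Nash Equilibrium Analysis for Problem (I)

We first state the main result of this section. Its proof follows four lemmas.

**Theorem 3.1.** *Let $\theta_*$ satisfy (A1)–(A2), with operator $\mathcal T$ and index $\nu$. There are a neighborhood $\mathcal O$ of $\theta_*$ and an integer $N_0$ such that the following hold for all $\theta\in\mathcal O$ satisfying (A1) and all $N_0\le N\le\infty$.*

*(i) In an equilibrium, all agents have the same mean control, and it determines the equilibrium. The set $\mathcal E_N$ is empty or is an affine space of finite dimension at least $\nu$.*

*(ii) If $\dim\ker\mathcal T=\nu$, then $\mathcal E_N$ is nonempty and has dimension exactly $\nu$. At $\theta=\theta_*$, there are affine bijections $v\mapsto v^N$ between the mean controls of $\mathcal E_\infty$ and of $\mathcal E_N$ such that*

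$$\|v^N\circ\phi_N-v\|\le c(1+\|v\|)/N .\tag{8}$$

*Here the $\phi_N$ are diffeomorphisms of $[0,T]$ with $\|\phi_N-\mathrm{id}\|_{C^1}=O(1/N)$. In particular, every mean-field equilibrium is a limit of exact equilibria.*

*(iii) If $\mathcal T$ is injective and $\mathcal E_\infty$ is empty at $\theta_*$, then $\mathcal E_N$ is empty.*

Put $\epsilon=1/N$, $\rho=(\theta,\epsilon)$ and $\rho_*=(\theta_*,0)$. Below, *smooth* means jointly smooth in the time variables and in $\rho$ near $\rho_*$, with $\epsilon$ treated as a real parameter. The lemmas concern $\rho$ near $\rho_*$, with (A1) in force.

For a given profile, let $v_j=\mathbb Eu_j$, $\tilde u_j=u_j-v_j$, $\mu_j=\mathbb Ex_j$, and

$$X_j=\mathbb E\Big[\binom{x_j}{x^{(N)}}\Big|\mathcal F_t^{W_j}\Big]-\binom{\mu_j}{\mu^{(N)}},\qquad \xi_j=C\mu_j+\beta\mu^{(N)}+Dv_j+\sigma .$$

Conditioning (1) gives $X_j(0)=0$ and

$$dX_j=(\mathbf AX_j+\mathbf B\tilde u_j)\,dt+(\mathbf CX_j+\mathbf D\tilde u_j+\iota\xi_j)\,dW_j,\tag{9}$$

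where

$$\iota=\binom I{\epsilon I},\quad \mathbf A=\begin{pmatrix}A&\alpha\\0&\bar A\end{pmatrix},\quad \mathbf B=\iota B,\quad\mathbf C=\iota\,(C\ \ \beta),\quad\mathbf D=\iota D .$$

**Lemma 3.1.** *With $\Phi$ defined in (12) below,*

$$2\mathcal J_1=\mathrm{const}+\int_0^T\Big[\Phi(\boldsymbol\mu,\mathbf v)+\mathbb E\Psi(X_1,\tilde u_1)+\epsilon\sum_{j\ge2}\mathbb E\Psi'(X_j,\tilde u_j)\Big]dt .\tag{10}$$

*Here $\Psi(X,u)=\langle\mathbf Ru,u\rangle+2\langle\mathbf SX,u\rangle$, the function $\Psi'$ has the same form, and their coefficients are smooth. At $\epsilon=0$, we have $\mathbf R=R+D^\top\Lambda D+D_0^\top\Lambda D_0$, and the first block of $\mathbf S$ is $B^\top\Lambda+D^\top\Lambda C+D_0^\top\Lambda C_0$.*

**Proof.** Consider quadratic forms in $\mathbf x=(x_1,\dots,x_N)$ of the type

$$\langle\mathbb L\mathbf x,\mathbf x\rangle=\langle\Lambda_1x_1,x_1\rangle+2\langle\Lambda_2x^{(N)},x_1\rangle+\langle\Lambda_3x^{(N)},x^{(N)}\rangle+\epsilon\sum_j\langle\Lambda_4x_j,x_j\rangle,$$

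with $\mathbb L,\Lambda_1,\Lambda_3,\Lambda_4$ symmetric. Then

$$
\begin{aligned}
(\mathbb L\mathbf x)_j&=\mathbf 1_{j=1}(\Lambda_1x_1+\Lambda_2x^{(N)})+\epsilon(\Lambda_2^\top x_1+\Lambda_3x^{(N)}+\Lambda_4x_j),\\
\mathbb L_{jj}&=\mathbf 1_{j=1}(\Lambda_1+\epsilon\Lambda_2+\epsilon\Lambda_2^\top)+\epsilon(\epsilon\Lambda_3+\Lambda_4).
\end{aligned}\tag{11}
$$

Let $\mathcal G$ be the generator of (1) with all controls and $b,\sigma,\sigma_0$ set to zero. It preserves this type of form, with coefficients polynomial in $\rho$. Indeed, the drift and common-noise terms only substitute linear combinations of $x_j$ and $x^{(N)}$ for $x_j$. The individual noises contribute $\sum_j\langle\mathbb L_{jj}a_j,a_j\rangle$ with $a_j=Cx_j+\beta x^{(N)}$, which has the required type by (11).

A linear ODE therefore gives smooth $\Lambda_1,\dots,\Lambda_4$, with terminal values $G,0,0,0$, such that

$$(\partial_t+\mathcal G)\langle\mathbb L\mathbf x,\mathbf x\rangle+\langle Q(x_1-x^{(N)}),x_1-x^{(N)}\rangle=0 .$$

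At $\epsilon=0$, the equation for $\Lambda_1$ is that of $\Lambda$. Itô's formula gives $2\mathcal J_1=\mathrm{const}+\mathbb E\int_0^T\Phi(\mathbf x,\mathbf u)\,dt$, where

$$
\begin{aligned}
\Phi={}&\langle Ru_1,u_1\rangle+2\sum_j\langle(\mathbb L\mathbf x)_j,Bu_j+b\rangle\\
&+\sum_j\langle\mathbb L_{jj}(2Cx_j+2\beta x^{(N)}+Du_j+\sigma),Du_j+\sigma\rangle\\
&+\sum_{j,l}\langle\mathbb L_{jl}(2C_0x_l+2\beta_0x^{(N)}+D_0u_l+\sigma_0),D_0u_j+\sigma_0\rangle .
\end{aligned}\tag{12}
$$

No term is quadratic in the states, and the $\tilde u_j$ are independent and centered. Thus $\mathbb E\Phi(\mathbf x,\mathbf u)-\Phi(\boldsymbol\mu,\mathbf v)$ involves only covariances of each $\tilde u_j$ with itself and with $x_1,x_j,x^{(N)}$. In these covariances, the states may be centered and conditioned on $\mathcal F_t^{W_j}$.

Write $X_j=(X_j^1,X_j^2)$. For every $l\ne j$, the centered conditional mean of $x_l$ solves $\dot\chi=A\chi+\alpha X_j^2$ with $\chi(0)=0$. It is therefore independent of $l$ and equals $(X_j^2-\epsilon X_j^1)/(1-\epsilon)$. Substitution using (11) proves the lemma. ∎

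**Lemma 3.2.** *There is a smooth matrix $\mathbf F$ such that, for fixed $v_1$ and $u_{-1}$, the cost $\mathcal J_1$ is minimal exactly when $\tilde u_1=-\mathbf FX_1$. At $\epsilon=0$, the first block of $\mathbf F$ is $F$.*

**Proof.** Consider

$$\dot{\mathbf P}+\mathbf P\mathbf A+\mathbf A^\top\mathbf P+\mathbf C^\top\mathbf P\mathbf C=\mathbf F^\top\boldsymbol\Sigma\mathbf F,\qquad\mathbf P(T)=0,$$

where $\boldsymbol\Sigma=\mathbf R+\mathbf D^\top\mathbf P\mathbf D$ and $\mathbf F=\boldsymbol\Sigma^{-1}(\mathbf S+\mathbf B^\top\mathbf P+\mathbf D^\top\mathbf P\mathbf C)$.

At $\epsilon=0$, the equation for the $(1,1)$ block is closed. By (3), it is solved by $P-\Lambda$, and then $\boldsymbol\Sigma=\Sigma>0$. The $(1,2)$ and $(2,2)$ blocks then solve linear equations in turn. By smooth dependence on parameters, a smooth symmetric solution with $\boldsymbol\Sigma>0$ exists near $\rho_*$.

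Apply Itô's formula to $\langle\mathbf PX_1,X_1\rangle$. Since $X_1$ and $\tilde u_1$ are centered,

$$\mathbb E\int_0^T\Psi(X_1,\tilde u_1)\,dt=\mathbb E\int_0^T|\boldsymbol\Sigma^{1/2}(\tilde u_1+\mathbf FX_1)|^2dt+\int_0^T\langle\mathbf P\iota\xi_1,\iota\xi_1\rangle\,dt .\tag{13}$$

The other terms of (10) do not depend on $\tilde u_1$. The feedback $-\mathbf FX_1$ is centered, so it is admissible. ∎

**Lemma 3.3.** *There are smooth families of regular operators $\mathcal L_\rho,\mathcal M_\rho$ and smooth functions $f_\rho$ with the following property. If $\tilde u_j=-\mathbf FX_j$ for all $j$, then the derivative of $\mathcal J_1$ with respect to $u_1$ in a deterministic direction $w$ is*

$$\big(\mathcal L_\rho v^{(N)}+\mathcal M_\rho(v_1-v^{(N)})+f_\rho,\ w\big).\tag{14}$$

*The multiplier of $\mathcal L_\rho$ is*

$$\Theta_\rho=R+D^\top(\mathbb L_{11}+\iota^\top\mathbf P\iota)D+D_0^\top\big[\Lambda_1+\Lambda_2+\epsilon(\Lambda_2^\top+\Lambda_3+\Lambda_4)\big]D_0 .\tag{15}$$

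**Proof.** The variation keeps every process $\tilde u_j$ fixed. It changes $\mu_1$ by $\eta_1$ and every other $\mu_j$ by $\eta_2$, where

$$\dot\eta_1=A\eta_1+\alpha\eta+Bw,\qquad\dot\eta_2=A\eta_2+\alpha\eta,\qquad\eta=\epsilon\eta_1+(1-\epsilon)\eta_2,$$

with zero initial values. Hence $\xi_1$ changes by $d_1=C\eta_1+\beta\eta+Dw$, and every other $\xi_j$ by $d_2=C\eta_2+\beta\eta$.

By (13), the $\Psi$ term of (10) has derivative $2\int_0^T\langle\mathbf P\iota\xi_1,\iota d_1\rangle\,dt$.

For $j\ge2$, let $Y_j$ be the variation of $X_j$. The derivative of $\mathbb E\Psi'(X_j,\tilde u_j)$ is linear in $\mathbb E[X_jY_j^\top]$. By (9), this matrix solves a linear ODE with smooth coefficients, zero initial value and source $\iota\xi_jd_2^\top\iota^\top$. The integrated derivative is therefore $\int_0^T\langle\Pi\xi_j,d_2\rangle\,dt$, with $\Pi$ smooth and independent of $j$.

We sum these terms using $\epsilon\sum_{j\ge2}\xi_j=\xi^{(N)}-\epsilon\xi_1$. The derivative of $\Phi(\boldsymbol\mu,\mathbf v)$ is summed in the same way, because by (11) every sum over an index $\ge2$ carries a factor $\epsilon$.

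The full derivative is thus the integral of a bilinear form, with smooth coefficients, in

$$(\mu_1,\mu^{(N)},v_1,v^{(N)},1)\quad\text{and}\quad(\eta_1,\eta_2,w).$$

Variation of constants for $\mu_1,\mu^{(N)},\eta_1,\eta_2$ gives (14). To obtain (15), take all $v_j=v$ and collect the terms containing both $v(t)$ and $w(t)$. ∎

**Lemma 3.4.** *At $\epsilon=0$, we have $\mathcal L_\rho v+f_\rho=g$, and $(\mathcal M_\rho w,w)\ge(Rw,w)$ for all $w\in L^2$.*

**Proof.** Fix $v,v_1\in L^2$. In Lemma 3.3, take $v_j=v$ for $j\ge2$ and let $N\to\infty$. Let $m$ solve (5), and let $z$ be the state for this frozen $m$ under $u=v_1-F\tilde z$.

By (9), $X_1\to(\tilde z,0)$ and $u_1\to u$ in mean square. By independence, $u^{(N)}\to v$. Second moments of the states are bounded uniformly in $N$, so the individual-noise martingale in $x^{(N)}$ has variance $O(1/N)$. Gronwall's inequality gives $(x_1,x^{(N)})\to(z,m)$ in mean square, uniformly in time. In the same way, their variations in a direction $w$ converge to $(y,0)$. Therefore, at $\epsilon=0$,

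$$(\mathcal L_\rho v+\mathcal M_\rho(v_1-v)+f_\rho,w)=J'(u;m)w .$$

Taking $v_1=v$ and using (6) proves the first claim.

Next take $v_1=v+w$ and subtract. This gives $(\mathcal M_\rho w,w)=J''(\check w,w)$, where $J''$ is the constant Hessian of $J(\cdot;m)$. Here $\check w=w-F\tilde y$, with $y$ now the variation generated by $\check w$.

Adding a centered control to $u$ in (6) changes neither $m$ nor $g$. Hence $\check w$ is $J''$-orthogonal to all centered controls, including $\check w-w$. It follows that

$$(\mathcal M_\rho w,w)=J''(\check w,\check w)\ge\mathbb E\int_0^T\langle R\check w,\check w\rangle\,dt\ge(Rw,w).\qquad∎$$

**Proof of Theorem 3.1.** By convexity and symmetry, a profile is an equilibrium exactly when, for every $i$,

$$\tilde u_i=-\mathbf FX_i,\qquad\mathcal L_\rho v^{(N)}+\mathcal M_\rho(v_i-v^{(N)})+f_\rho=0 .$$

By Lemma 3.4, $\mathcal M_\rho$ is invertible near $\rho_*$. Subtracting the average over $i$ shows that all $v_i$ are equal. So $\mathcal E_N$ is in affine bijection with the solutions of

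$$\mathcal L_\rho v+f_\rho=0 .\tag{16}$$

By Theorem 2.1 and Lemma 3.4, this also holds for $N=\infty$.

Near $\rho_*$, the function $\det\Theta_\rho$ has exactly $\ell$ zeros $t_j(\rho)$. They are simple and depend smoothly on $\rho$. Choose smooth cutoffs $0\le\chi_j\le1$ with disjoint supports in $(0,T)$, equal to $1$ near $t_j$, and put

$$\phi_\rho(t)=t+\sum_j(t_j(\rho)-t_j)\chi_j(t).\tag{17}$$

After composition with $\phi_\rho$, equation (16) becomes a smooth family of regular equations for $v\circ\phi_\rho$. Its singular times are the fixed points $t_j$.

By Cramer's rule and Taylor's formula, $\prod_j(t-t_j)\,(\Theta_\rho\circ\phi_\rho)^{-1}$ is smooth. So the corresponding $Z_0,\dots,Z_\ell$ are smooth as well. Construction (7), with the same $c_j$, turns (16) into

$$\mathcal T_\rho(v\circ\phi_\rho)=h_\rho,\qquad\|\mathcal T_\rho-\mathcal T\|+\|h_\rho-h\|=O(|\rho-\rho_*|).$$

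Stability of the Fredholm index proves (i).

In case (ii), $\mathcal T$ is onto. Let $\pi$ be the orthogonal projection onto $\ker\mathcal T$. Then $(\mathcal T_\rho,\pi)$ is an isomorphism onto $(L^2\times\mathbb R^\ell)\times\ker\mathcal T$ at $\rho_*$, and hence nearby. This gives existence and the dimension. For $\rho=(\theta_*,1/N)$, set $\phi_N=\phi_\rho$ and

$$v^N\circ\phi_N=(\mathcal T_\rho,\pi)^{-1}(h_\rho,\pi v).$$

This proves (8). Consequently $v^N\to v$ in $L^2$, and (9) gives mean-square convergence of the controls.

In case (iii), the Fredholm operator $(v,a)\mapsto\mathcal Tv-ah$ on $L^2\times\mathbb R$ is injective, so it is bounded below. The same holds for nearby operators, which excludes a solution of (16). ∎

## 4 Application to a Scalar Model

Let $r>0$ and $T>1+r$. Consider

$$
\begin{aligned}
dx_i&=(2x^{(N)}-x_i-u_i)\,dt+(x_i-2x^{(N)})\,dW_i+(x_i-x^{(N)}+u_i)\,dW_0,\\
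\mathcal J_i&=\tfrac12\mathbb E\Big\{\int_0^Tru_i^2\,dt+x_i(T)^2\Big\}.
\end{aligned}\tag{18}
$$

Put $t_*=T-1-r$ and $\tau=t-t_*$.

**Theorem 4.1.** *If $r>1/2$, then for every $x$ the mean-field equilibria of (18) are exactly the deterministic controls $v_a=\mu_a-\dot\mu_a$, $a\in\mathbb R$, where*

$$\mu_a(t)=\begin{cases}x\,(1-t/t_*)^r,&t\le t_*,\\ a\,(t-t_*)^r,&t\ge t_*.\end{cases}$$

*If $r\le1/2$ and $x\ne0$, there is no mean-field equilibrium.*

**Proof.** Substitution in (3) and (4) gives

$$\Lambda=P=1,\quad F=0,\quad K=\tau-r,\quad\Theta=\tau,\quad\dot\mu=\mu-v,\quad\psi=K\mu .$$

Thus $g=\tau v-K\mu=r\mu-\tau\dot\mu$. On either side of $t_*$, the solutions of $g=0$ are the multiples of $|\tau|^r$. A nonzero multiple belongs to $H^1$ exactly when $r>1/2$. In that case both pieces vanish at $t_*$, so they can be chosen independently. The initial condition fixes the left piece. ∎

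Here $M=-K$, so $\lambda_1=r$. For $r>1/2$, we have $\dim\ker\mathcal T=\nu=1$. For $r<1/2$, the operator $\mathcal T$ is injective and $\nu=-1$.

**Remark 4.1.** The multiplicity does not depend on admitting irregular controls: all $v_a$ are of class $C^j$ when $r>j+1$. It also affects the costs, since $J\ge\frac r2\|v_a\|^2$ is unbounded in $a$.

**Remark 4.2.** In this example, it matters that $W_0$ is unobserved. Suppose controls may depend on $(W,W_0)$, and put $v=\mathbb E[u|\mathcal F_t^{W_0}]$, so that $dm=(m-v)\,dt+v\,dW_0$. With $m$ and $v$ frozen, Itô's formula for $z^2-2(T-t)zm$ gives

$$2J=\mathrm{const}+\mathbb E\int_0^T\big[ru^2+(u-m)^2-2(T-t)(v-m)u\big]dt .$$

An equilibrium must then satisfy $\tau v=(\tau-r)m$. Hence $\frac d{dt}\mathbb Em^2=(1+r^2/\tau^2)\,\mathbb Em^2$, which blows up at $t_*$ if $x\ne0$. So revealing $W_0$ destroys every mean-field equilibrium when $x\ne0$.

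We can now answer the question of the introduction.

**Theorem 4.2.** *Let $T>0$ and $d\ge1$. For $n=k=d$, there are a nonempty open set of data with $Q,R,G>0$ and an integer $N_0$ such that, on this set, $\mathcal E_N$ is an affine space of dimension $d$ for all $N_0\le N\le\infty$. For $n=k=1$, there are also such an open set and integer for which all these $\mathcal E_N$ are empty.*

**Proof.** By rescaling time, we may take $T=3$. Choose distinct $r_1,\dots,r_d\in(1/2,2)$. Use the coefficients of (18) multiplied by the $d\times d$ identity, with $R=\operatorname{diag}(r_1,\dots,r_d)$.

Equations (3) and (4) split into $d$ scalar systems. The determinant $\prod_j(t-2+r_j)$ has $d$ simple interior zeros, with $\lambda_j=r_j$. By Theorem 4.1, $\dim\ker\mathcal T=\nu=d$. Apply Theorem 3.1(ii), and intersect its neighborhood with $\{Q,R,G>0\}$.

For the second assertion, take $r=1/4$ and $x=1$, and apply Theorem 3.1(iii) in the same way. ∎

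Finally, the singular time of the finite game differs slightly from $t_*$. This displacement determines the convergence rate.

**Theorem 4.3.** *In (18), let $1/2<r<1$ and $x\ne0$. There is $c>0$ such that, for all large $N$, every element of $\mathcal E_N$ and every mean-field equilibrium $(u,m)$ satisfy*

$$\mathbb E\int_0^T|u_1-u|^2dt\ge cN^{-(2r-1)},\qquad\mathbb E|x^{(N)}(T)-m(T)|^2\ge cN^{-(2r-1)} .$$

*Conversely, for each mean-field equilibrium there are elements of $\mathcal E_N$ for which both quantities are $O(N^{-(2r-1)})$.*

**Proof.** *Step 1: the singular time.* In the variable $s=T-t$, the equations of Lemma 3.1 are

$$
\begin{aligned}
\Lambda_1'&=2\epsilon\Lambda_2,&\Lambda_2'&=-\Lambda_1-4\epsilon\Lambda_2,\\
\Lambda_3'&=5\Lambda_1+(4+8\epsilon)\Lambda_2+2\Lambda_3+3\Lambda_4,&\Lambda_4'&=\epsilon\Lambda_3,
\end{aligned}
$$

with initial values $1,0,0,0$. Hence

$$
\begin{aligned}
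\Lambda_1&=1-\epsilon s^2+O(\epsilon^2),&\Lambda_2&=-s+\epsilon(2s^2+s^3/3)+O(\epsilon^2),\\
\Lambda_3&=2s+\tfrac32(e^{2s}-1)+O(\epsilon),&\Lambda_4&=O(\epsilon).
\end{aligned}
$$

By (15),

$$\Theta_\rho=\tau+\epsilon\kappa(s)+O(\epsilon^2),\qquad\kappa(s)=s+s^2+\tfrac13s^3+\tfrac32(e^{2s}-1).$$

Its zero is $t_*-\delta$, where $\delta\sim\kappa(1+r)/N>0$. By (17), $|\phi_N^{-1}(t)-t|\le\delta$ everywhere, and $\phi_N^{-1}(t)=t+\delta$ near $t_*$. By (8), the mean controls in $\mathcal E_N$ are functions $v_a^N$, $a\in\mathbb R$, with

$$\|v_a^N-v_a\circ\phi_N^{-1}\|=O\big((1+|a|)\delta\big).\tag{19}$$

*Step 2: the mean controls.* Substitute $t=t_*+\delta y$, with $-2<y<0$. Uniformly in $a$ and $a'$, we have in $L^2(-2,0)$

$$\delta^{1-r}\big(v_a\circ\phi_N^{-1}-v_{a'}\big)=\omega_0+a\omega_1+O\big((1+|a|)\delta\big),$$

where

$$\omega_0=rxt_*^{-r}\big(|y+1|^{r-1}\mathbf 1_{y<-1}-|y|^{r-1}\big),\qquad\omega_1=-r(y+1)^{r-1}\mathbf 1_{y>-1}.$$

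These functions are linearly independent, since on $(-2,-1)$ the first is nonzero and the second vanishes. So the norm of $\omega_0+a\omega_1$ is at least a positive multiple of $1+|a|$. Since $\delta=o(\delta^{r-1/2})$, estimate (19) gives

$$\|v_a^N-v_{a'}\|\ge c(1+|a|)\,\delta^{r-1/2}\quad\text{for all }a,a'.\tag{20}$$

For fixed $a$, we have $|v_a|=O(|\tau|^{r-1})$ and $|\dot v_a|=O(|\tau|^{r-2})$. Use the first bound on $|\tau|\le2\delta$ and the mean value theorem elsewhere. Together with (19), this gives

$$\|v_a^N-v_a\|^2=O\Big(\delta^{2r-1}+\delta^2\int_\delta^T\tau^{2r-4}d\tau\Big)=O(\delta^{2r-1}).\tag{21}$$

*Step 3: controls and state-averages.* For $u=v_{a'}$,

$$\mathbb E\int_0^T|u_1-u|^2dt=\|v_a^N-v_{a'}\|^2+\mathbb E\int_0^T|\mathbf FX_1|^2dt .$$

For fixed $a$, the last term is $O(\epsilon^2)$. Indeed, the first block of $\mathbf F$ is $O(\epsilon)$ because $F=0$, and the second block of $X_1$ has second moment $O(\epsilon^2)$ by (9). So (20) and (21) prove both claims about controls.

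Now put $e=x^{(N)}-m$ and $\Delta=u^{(N)}-v_{a'}$. Then

$$\frac d{dt}\mathbb Ee^2=\mathbb E\Big[2\big(e-\tfrac12\Delta\big)^2+\tfrac12\Delta^2\Big]+\epsilon^2\sum_j\mathbb E(x_j-2x^{(N)})^2 .$$

Hence $\mathbb Ee(T)^2\ge\frac12\|v_a^N-v_{a'}\|^2$, and (20) gives the lower bound.

For fixed $a=a'$, the last sum is $O(\epsilon)$. By independence, $\mathbb E\int_0^T\Delta^2dt=\|v_a^N-v_a\|^2+O(\epsilon)$. Gronwall's inequality and (21) give the upper bound. ∎

Taking $r=(1+\gamma)/2$ gives the sharp order $N^{-\gamma}$ for any $\gamma\in(0,1)$.
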